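\documentclass[onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{Higher-order convexity of mutual information along the Ornstein-Uhlenbeck flow from log-concave distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the signs of all time derivatives of the mutual information $I(X_0;X_t)$ along the Ornstein-Uhlenbeck flow with target $\N(0,\frac1\alpha I)$. Wibisono and Jog proved that it is convex after an explicit time if $X_0$ is $\lambda$-strongly log-concave, and at all times if $\lambda\ge\alpha/2$. We show that the third derivative is negative after the same time. For $\lambda\ge\alpha/2$, mutual information is log-convex and its first four derivatives alternate in sign at all times; the constant $\alpha/2$ is optimal for log-convexity. For every $\lambda>0$ and every $k$, the first $k$ derivatives alternate in sign after time $(k+1)/\lambda$, in any dimension. Using the recent solution of the KLS conjecture, we reach the same conclusion for every log-concave $X_0$ after time $\frac1{2\alpha}\log(1+A2^k\alpha\|\Cov X_0\|_\op)$, where $A$ is universal. In the worst case and as $k\to\infty$, the first of these two thresholds is optimal up to a constant factor when $\lambda\ge\alpha/2$, and the second is optimal up to the value of $A$ when $\alpha\|\Cov X_0\|_\op\ge4$.
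\end{abstract}

\section{Introduction}

The Ornstein-Uhlenbeck (OU) process gradually replaces a random starting point $X_0$ with Gaussian noise. The mutual information $I(X_0;X_t)$ records how much of $X_0$ survives at time $t$. It always decreases, and its slope is a multiple of the minimum mean-square error (mmse) of estimating $X_0$ from $X_t$~\cite{GSV}. Its finer shape depends on the law of $X_0$.

Wibisono and Jog examined the second derivative, first for the heat flow~\cite{WJheat} and then for the OU flow with target $\N(0,\frac1\alpha I)$~\cite{WJ}. Their main theorem~\cite[Theorem~1]{WJ} says that if $X_0$ is $\lambda$-strongly log-concave, then mutual information is convex for $t\ge t(\lambda)$, where
\begin{equation}\label{Eq:tl}
t(\lambda)=0\ \text{ if }\lambda\ge\frac\alpha2,\qquad t(\lambda)=\frac1{2\alpha}\log\Big(\frac\alpha\lambda-1\Big)\ \text{ if }\lambda<\frac\alpha2.
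\end{equation}
Zou, Fan, Gao and Wang~\cite{ZFGW} extended the first case to a class of Fokker-Planck flows, and Liang, Mitra and Wibisono~\cite{LMW} obtained decay rates along Langevin dynamics. We know of no earlier result on the signs of the higher time derivatives of mutual information along the OU flow.

For entropy along the heat flow, such signs have been studied at length. In one dimension the first four derivatives alternate~\cite{CG}, but the pattern can break at a higher order, even for log-concave distributions~\cite{GS}. For the Gaussian channel, there are formulae for the derivatives of mmse in the signal-to-noise ratio (SNR)~\cite{GWSV,Led,MPS}, including a sum over multigraphs that Nguyen derived by the replica method~\cite{Ngu}. The resulting series at zero SNR diverges for every scalar sub-Gaussian input that is not Gaussian~\cite{Zha}. Hence the behavior at large time cannot be read off from a convergent expansion.

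In this paper we strengthen the theorem of Wibisono and Jog and extend it to all orders. Our first result keeps their hypothesis and their threshold. After time $t(\lambda)$ the third derivative is negative, and for $\lambda\ge\frac\alpha2$ mutual information is log-convex and has a positive fourth derivative. Our second result gives, for each $k$, an explicit dimension-free time after which $k$ derivatives alternate in sign. Our third result needs only log-concavity, with a threshold that depends on $X_0$ only through the norm of its covariance. We then prove matching lower bounds for large $k$. In particular, for log-concave distributions that are wide compared to the target, we locate the last sign change of the $k$-th derivative up to $o(1)$ as $k\to\infty$.

The proofs expand the derivatives of mmse into contractions of posterior cumulants along $2$-connected graphs, and bound each contraction without loss in the dimension. Several tools are borrowed. The evolution of the posterior is Eldan's stochastic localization~\cite{Eld}. Appell polynomials and the evolution of cumulants are central to the recent work on the Kannan-Lov\'asz-Simonovits (KLS) conjecture~\cite{BKL,BK}, and the Poincar\'e inequality was iterated on such polynomials in~\cite{LL}. Bounding a graph sum by a product of operator norms follows Mingo and Speicher~\cite{MS}. We also adapt a variance inequality of Cordero-Erausquin, Fradelizi and Maurey~\cite{CFM}, and Guan's method for controlling large posterior covariances~\cite{Guan}.

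\section{Background and problem setup}

\subsection{The OU flow as a Gaussian channel}

Fix $\alpha>0$ and consider the OU process $dX=-\alpha X\,dt+\sqrt2\,dW$ in $\R^n$. Throughout, $X_0$ has a log-concave density $\rho_0$ with covariance $\Sigma$. It is \emph{$\lambda$-strongly log-concave} if $\rho_0(x)e^{\lambda\|x\|^2/2}$ is log-concave. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_\op$ for the operator norm.

Let $\I(t)=I(X_0;X_t)$ for $t>0$. We say that mutual information is \emph{convex to order $k$} at time $t$ if
$$(-1)^l\,\I^{(l)}(t)>0\qquad\text{for }l=1,\dots,k.$$

Jointly with $X_0$, the variable $X_t$ is distributed as a multiple of
$$\theta_s=sX_0+\sqrt s\,Z,\qquad s=s(t)=\frac{\alpha}{e^{2\alpha t}-1},$$
where $Z\sim\N(0,I)$ is independent of $X_0$. The \emph{posterior} of $X_0$ given $\theta_s=\theta$ has density proportional to $e^{\langle\theta,x\rangle-s\|x\|^2/2}\rho_0(x)$. Let $\kappa_d=\kappa_d(s,\theta)$ be its $d$-th cumulant tensor. Let $C=\kappa_2$ be its covariance, with eigenvalues $c_1,\dots,c_n>0$. Inside expectations these are evaluated at $\theta=\theta_s$. The mmse is $m(s)=\E\Tr C\le\Tr\Sigma$, and the I-MMSE identity~\cite{GSV} states that
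\begin{equation}\label{Eq:IMMSE}
\I(t)=\frac12\int_0^{s(t)}m(u)\,du.
\end{equation}

A distribution has \emph{Poincar\'e constant} at most $P$ if $\Var f\le P\,\E\|\nabla f\|^2$ for all smooth $f$. Its covariance is then at most $PI$. By the Brascamp-Lieb inequality~\cite{BL}, a $\frac1P$-strongly log-concave distribution has this property. Our posteriors are always $s$-strongly log-concave, and they are $(s+\lambda)$-strongly log-concave if $X_0$ is $\lambda$-strongly log-concave.

For initial distributions that are not strongly log-concave, and only for these, we use the following result. It was conjectured by Kannan, Lov\'asz and Simonovits, and proofs appear in the recent preprints~\cite{BKL,BK}.

\smallskip
\noindent\textbf{KLS theorem.} \emph{There is a universal $K\ge1$ such that every log-concave distribution $\mu$, in any dimension, has Poincar\'e constant at most $K\|\Cov\mu\|_\op$.}

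\subsection{Derivatives of mmse}

The first derivatives of $m$ have a familiar form; see~\cite{GWSV,Ngu}.

\begin{lemma}\label{Lem:Der}
The function $m$ is smooth on $(0,\infty)$, and
$$m'=-\E\Tr C^2,\qquad m''=\E\big[2\Tr C^3-\|\kappa_3\|^2\big],\qquad m'''\ge-\E\big[6\Tr C^4+\|\kappa_4\|^2\big].$$
\end{lemma}

The next lemma bounds the two cumulants above by quantities that vanish for the extremal Gaussian.

\begin{lemma}\label{Lem:Cum34}
The cumulants of any $\frac1P$-strongly log-concave distribution with covariance $C$ satisfy
$$\|\kappa_3\|^2\le2\Tr\big(C^2(PI-C)\big),\qquad\|\kappa_4\|^2\le9P\Tr\big(C^2(PI-C)\big).$$
\end{lemma}

At higher orders we use the following dimension-free estimate.

\begin{lemma}\label{Lem:All}
Let $j\ge1$. The inequality
\begin{equation}\label{Eq:Star}
|m^{(j)}(s)|\le\frac{(2j)!}{2^j}\,P^j\,m(s)
\end{equation}
holds in each of the following cases.
\begin{itemize}
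\item[(a)] $X_0$ is $\lambda$-strongly log-concave, $P=1/\lambda$, and $s>0$.
\item[(b)] $X_0$ is log-concave, $P=10K\|\Sigma\|_\op$, and $0<s\|\Sigma\|_\op\le\varepsilon_0/j^4$, where $\varepsilon_0>0$ is universal.
\end{itemize}
\end{lemma}

\subsection{Derivatives of mutual information}

Put $p=s(s+\alpha)$ and $h=s+\frac\alpha2$. Then $\frac{ds}{dt}=-2p$ and $\frac{dp}{ds}=2h$, so~\eqref{Eq:IMMSE} gives
\begin{align}
-\I'&=pm,\qquad \I''=2p\,(2hm+pm'),\label{Eq:I12}\\
-\I'''&=4p\,\big((4h^2+2p)m+6hp\,m'+p^2m''\big),\label{Eq:I3}\\
\I^{(4)}&=8p\,\big((8h^3+16hp)m+(28h^2p+8p^2)m'+12hp^2m''+p^3m'''\big).\label{Eq:I4}
\end{align}
Since $C\preceq I/s$, we have $m'\ge-m/s$, and hence
\begin{equation}\label{Eq:Conv}
\I''\ge2psm>0.
\end{equation}
So ordinary convexity follows at once from log-concavity, as it does for the heat flow~\cite{WJheat}. We do not count this observation among our results, which start at the third derivative. To pass from SNR to time at a general order, we use the following criterion.

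\begin{lemma}\label{Lem:Suff}
Suppose~\eqref{Eq:Star} holds at $s=s(t)$ for $1\le j<k$, and
$$\min\Big\{2^ks(t),\ s\Big(\frac t{k+1}\Big)\Big\}\le\frac1{2P}.$$
Then mutual information is convex to order $k$ at time $t$.
\end{lemma}

\section{Higher-order convexity of mutual information}

All the results of this section hold in every dimension. The proofs are in the Appendix.

\subsection{Low orders when initial distribution is strongly log-concave}

Lemmas~\ref{Lem:Der} and~\ref{Lem:Cum34} yield a stronger conclusion under the assumptions of~\cite[Theorem~1]{WJ}.

\begin{theorem}\label{Thm:Low}
Let $X_0$ be $\lambda$-strongly log-concave with $\lambda>0$, and let $t(\lambda)$ be as in~\eqref{Eq:tl}.
\begin{itemize}
\item[(a)] Mutual information is convex to order $3$ at every positive time $t\ge t(\lambda)$.
\item[(b)] If $\lambda\ge\frac\alpha2$, then it is convex to order $4$ at every $t>0$, and both $\I$ and $-\I'$ are log-convex on $(0,\infty)$.
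\end{itemize}
\end{theorem}

Wibisono and Jog remark that their threshold is not tight for convexity. It becomes tight for these stronger properties: the condition $\lambda\ge\frac\alpha2$ cannot be relaxed for log-convexity, and $t(\lambda)$ is optimal for the third derivative up to $o(1)$ as $\lambda\to0$. See $\S$\ref{Sec:Gau}.

\subsection{All orders when initial distribution is strongly log-concave}

Lemmas~\ref{Lem:All}(a) and~\ref{Lem:Suff} give an explicit threshold at every order.

\begin{theorem}\label{Thm:SLC}
Let $X_0$ be $\lambda$-strongly log-concave with $\lambda>0$, and let $k\ge1$. Mutual information is convex to order $k$ for all
$$t\ge t_k(\lambda):=\frac1{2\alpha}\min\Big\{\log\Big(1+\frac{2^{k+1}\alpha}\lambda\Big),\ (k+1)\log\Big(1+\frac{2\alpha}\lambda\Big)\Big\}.$$
In particular, this holds for all $t\ge(k+1)/\lambda$, whatever the value of $\alpha$.
\end{theorem}

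The first term in the minimum is the useful one when $X_0$ is wide compared to the target, and the second when it is narrow.

\subsection{All orders when initial distribution is log-concave}

Without strong log-concavity, a posterior covariance can have eigenvalues of order $1/s$. Lemma~\ref{Lem:All}(b) rests on the fact that such eigenvalues are rare at low SNR.

\begin{theorem}\label{Thm:LC}
There is a universal constant $A$ with the following property. Let $X_0$ be log-concave with covariance $\Sigma$, and let $k\ge1$. Mutual information is convex to order $k$ for all
$$t\ge\frac1{2\alpha}\log\big(1+A\,2^k\alpha\|\Sigma\|_\op\big).$$
\end{theorem}

This covers, for example, exponential distributions and uniform distributions on convex bodies.

\section{Failure of higher-order convexity}

We now show that the thresholds above have the right size. Write $w=e^{-2\alpha t}$, and let
$$T_k(X_0)=\inf\big\{T\ge0:\ (-1)^k\I^{(k)}(t)\ge0\text{ for all }t>T\big\}.$$

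\subsection{A single Gaussian}\label{Sec:Gau}

Let $X_0\sim\N(0,\frac1\lambda)$ in $\R$ and $b=\alpha/\lambda$. Then
$$2\I(t)=\log\big(1+(b-1)w\big)-\log(1-w).$$
Hence $\log(2\I)=\log b-2\alpha t+\frac{2-b}2w+O(w^2)$, with a remainder that is analytic in $w$. If $\lambda<\frac\alpha2$, this function is strictly concave at large $t$, so log-convexity fails. In the same range of $\lambda$,
$$-\frac{\I'''(t)}{4\alpha^3}=\frac{y(1-y)}{(1+y)^3}+\frac{w(1+w)}{(1-w)^3},\qquad y=(b-1)w=e^{2\alpha(t(\lambda)-t)}.$$
Fix $\delta>0$ and take $t=t(\lambda)-\delta$. As $\lambda\to0$, the first term is a negative constant and the second tends to zero. Thus $t(\lambda)$ cannot be replaced by $t(\lambda)-\delta$ in Theorem~\ref{Thm:Low}(a).

\subsection{Wide log-concave distributions}

When $X_0$ is wide enough, we can locate the last sign change.

\begin{theorem}\label{Thm:Wide}
Let $X_0$ be log-concave with $b:=\alpha\Tr\Sigma^2/\Tr\Sigma>2$. As $k\to\infty$,
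$$T_k(X_0)=\frac1{2\alpha}\log\big(2^{k-1}(b-2)\big)+o(1).$$
For fixed $0<\lambda<\frac\alpha2$, the supremum of $T_k(X_0)$ over all $\lambda$-strongly log-concave $X_0$ in all dimensions satisfies the same formula with $b=\alpha/\lambda$.
\end{theorem}

For a scalar input with $b=\alpha\Sigma\ge4$, we have $2^{k-1}(b-2)\ge\frac14\,2^k\alpha\Sigma$. In this range and for large $k$, only the constant $A$ in Theorem~\ref{Thm:LC} can therefore be improved. Likewise, for $\lambda\le\frac\alpha4$ the threshold $t_k(\lambda)$ exceeds the best possible one by at most $\frac{\log8}{2\alpha}+o(1)$.

\subsection{A narrow mixture of two Gaussians}

For the Gaussian of $\S$\ref{Sec:Gau} with $\lambda\ge\frac\alpha2$, the series $2\I=\sum_{l\ge1}\frac{1-(1-b)^l}{l}w^l$ has nonnegative coefficients. So its mutual information is convex to every order at every time. No amount of strong log-concavity forces this in general.

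\begin{theorem}\label{Thm:Narrow}
Let $\lambda\ge\frac\alpha2$ and $\mu^2=1/(4\max\{\lambda,\alpha\})$. The mixture $X_0\sim\frac12\N(-\mu,2\mu^2)+\frac12\N(\mu,2\mu^2)$ in $\R$ is $\lambda$-strongly log-concave, and $T_k(X_0)\ge10^{-4}k/\lambda$ for all sufficiently large $k$.
\end{theorem}

Thus for $\lambda\ge\frac\alpha2$ and large $k$, the threshold $(k+1)/\lambda$ is optimal up to a universal factor.

\section{Discussion and future work}

For log-concave initial distributions, the OU flow makes mutual information convex to order $k$ after a time that is linear in $k$ and independent of the dimension. In the worst case linear growth cannot be avoided, even under strong log-concavity.

Small times are less well understood. Theorem~\ref{Thm:Low} reaches order $4$ at all times, and Theorem~\ref{Thm:Narrow} shows that no fixed ratio $\lambda/\alpha$ reaches all orders. We do not know whether, for each $k$, some ratio depending on $k$ gives order $k$ at all times. We have also considered only isotropic Gaussian targets. Other Gaussian targets would put different matrices on the edges of our graphs, and a general Fokker-Planck flow would need a substitute for the explicit form of the posterior.

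\appendix

\subsection{Some results on cumulants under a Poincar\'e inequality}

Let $X$ be a random vector with covariance $C$ and cumulants $\kappa_d$, and suppose $\Lambda(\eta)=\log\E e^{\langle\eta,X\rangle}$ is finite everywhere. This is true of our posteriors and their linear images. The \emph{Appell tensors} $H_d$ are the symmetric tensors defined by
$$e^{\langle\eta,x\rangle-\Lambda(\eta)}=\sum_{d\ge0}\frac1{d!}\langle H_d(x),\eta^{\otimes d}\rangle.$$
For a symmetric $d$-tensor $u$, put $H_u=\langle H_d,u\rangle$, and let $u_i=u(e_i,\cdot)$ be its $i$-th slice. Comparing coefficients in $\eta$ gives, for $d\ge1$ and $v\in\R^n$,
\begin{equation}\label{Eq:Appell}
\E H_u=0,\qquad\partial_iH_u=d\,H_{u_i},\qquad\E[\langle v,X\rangle H_u]=\langle\kappa_{d+1},v\otimes u\rangle.
\end{equation}

\begin{lemma}\label{Lem:Cum}
Suppose $X$ has Poincar\'e constant at most $P$, and let $d\ge2$.
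\begin{itemize}
\item[(i)] For every $v\in\R^n$, $\|\kappa_d(v,\cdot)\|^2\le((d-1)!)^2P^{d-1}\langle v,Cv\rangle$.
\item[(ii)] If $a+b=d$ with $a,b\ge1$, then $\kappa_d$, viewed as an $n^a\times n^b$ matrix, has operator norm at most $(d-1)!\,P^{d/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
By~\eqref{Eq:Appell} and the Poincar\'e inequality, $\E H_u^2\le Pd^2\sum_i\E H_{u_i}^2$ for $u$ of order $d\ge1$. By induction, $\E H_u^2\le(d!)^2P^d\|u\|^2$. Part (i) follows from the last identity in~\eqref{Eq:Appell} and Cauchy-Schwarz.

The same bound shows that the matrix $M_{a,b}=\E[H_a\otimes H_b]/(a!\,b!)$ has operator norm at most $P^{(a+b)/2}$. Moreover,
$$\Lambda(\eta+\zeta)-\Lambda(\eta)-\Lambda(\zeta)=\log\Big(1+\sum_{a,b\ge1}\langle\eta^{\otimes a},M_{a,b}\,\zeta^{\otimes b}\rangle\Big).$$
Compare the terms of degree $a$ in $\eta$ and $b$ in $\zeta$. They show that $\kappa_{a+b}/(a!\,b!)$ is the compression to symmetric tensors of
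$$\sum_{r\ge1}\frac{(-1)^{r-1}}r\sum M_{a_1,b_1}\otimes\dots\otimes M_{a_r,b_r},$$
where the inner sum is over positive integers with $\sum a_i=a$ and $\sum b_i=b$. Its norm is therefore at most $P^{d/2}$ times the coefficient of $x^ay^b$ in
$$-\log\Big(1-\frac{xy}{(1-x)(1-y)}\Big)=-\log(1-x-y)+\log(1-x)+\log(1-y).$$
This coefficient is $(d-1)!/(a!\,b!)$, which proves (ii).
\end{proof}

\subsection{Proof of Lemma~\ref{Lem:Der}}

Let $\Psi(s,\theta)=\log\int e^{\langle\theta,x\rangle-s\|x\|^2/2}\rho_0(x)\,dx$, and take gradients in $\theta$. Then $\kappa_d=\nabla^d\Psi$ and $\partial_s\Psi=-\frac12(\Delta\Psi+\|\nabla\Psi\|^2)$. Define
$$\cL=\partial_s+\tfrac12\Delta+\langle\nabla\Psi,\nabla\rangle.$$
For a list $S$ of at least two indices, let $\kappa_S$ be the corresponding entry of $\kappa_{|S|}$. Differentiating the equation for $\Psi$, and using the product rule, we get
\begin{equation}\label{Eq:Rules}
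\cL\kappa_S=-\sum_{\{B,B'\}}\sum_{i=1}^n\kappa_{Bi}\,\kappa_{B'i},\qquad\cL(fg)=f\cL g+g\cL f+\langle\nabla f,\nabla g\rangle.
\end{equation}
Here $\{B,B'\}$ runs over the unordered partitions of the positions of $S$ into two nonempty parts.

Let $g$ be a polynomial in the entries of $\kappa_2,\kappa_3,\dots$. By Lemma~\ref{Lem:Cum} with $P=1/s$, the functions $g$, $\nabla g$, $\nabla^2g$ and $\cL g$ are bounded in $\theta$, locally uniformly in $s>0$. Also $\nabla\Psi$, and hence $\partial_sg$, grows at most linearly in $\theta$. We may therefore differentiate $\E g(s,sX_0+\sqrt sZ)$ under the expectation. Gaussian integration by parts and the identity $\E[X_0\,|\,\theta_s]=\nabla\Psi$ give
\begin{equation}\label{Eq:Gen}
\frac d{ds}\E g=\E\,\cL g.
\end{equation}
In particular $m$ is smooth. Since $\cL C=-C^2$, we have $m'=-\E\Tr C^2$.

We keep track of further derivatives with graphs. Call a loopless multigraph \emph{admissible} if all degrees are at least two, it is connected, and it stays connected when any one vertex is deleted. Let $\kappa_G$ be the number obtained by placing $\kappa_{d_v}$ at each vertex $v$ of degree $d_v$ and contracting along the edges. Define the weight $W(G)=\prod_v(d_v-1)!$.

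\begin{lemma}\label{Lem:Graph}
For each $j\ge1$ there is a finite list $\mathcal G_j$ of admissible graphs with $j+1$ edges, with repetitions allowed, such that
$$m^{(j)}=\sum_{G\in\mathcal G_j}\pm\E\kappa_G,\qquad\sum_{G\in\mathcal G_j}W(G)=\frac{(2j)!}{2^j}.$$
\end{lemma}

\begin{proof}
For $j=1$, take two vertices joined by two edges. By~\eqref{Eq:Rules}, $\cL\kappa_G$ is a sum of terms $\pm\kappa_{G'}$, one for each of the following moves.
\begin{itemize}
\item Add an edge between two distinct vertices, with sign $+$.
\item Split a vertex $v$ into two vertices $v',v''$ joined by a new edge, giving each a nonempty part of the edges at $v$, with sign $-$.
\end{itemize}
The first move clearly preserves admissibility. After the second, deleting a vertex other than $v',v''$ leaves a connected graph, because $v'$ and $v''$ are adjacent. Deleting $v'$ leaves the connected graph $G-v$ with $v''$ attached to it, and likewise for $v''$. Both new vertices have degree at least two, so $G'$ is admissible.

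Adding an edge $uv$ multiplies the weight by $d_ud_v$. The splittings of a vertex of degree $d$ multiply it by factors whose sum is
$$\frac12\sum_{b=1}^{d-1}\binom db\frac{b!\,(d-b)!}{(d-1)!}=\binom d2.$$
So the total weight is multiplied by $\sum_{u<v}d_ud_v+\sum_v\binom{d_v}2=\binom{2j+2}2$. The lemma follows from~\eqref{Eq:Gen} by induction.
\end{proof}

To finish the proof of Lemma~\ref{Lem:Der}, put $\tau=\sum_{i,j,l}c_i\kappa_{ijl}^2\ge0$ in an eigenbasis of $C$. The two moves give
$$\cL\Tr C^2=\|\kappa_3\|^2-2\Tr C^3,\qquad\cL\Tr C^3=3\tau-3\Tr C^4,\qquad\cL\|\kappa_3\|^2=\|\kappa_4\|^2-6\tau.$$
These yield the formula for $m''$, and $m'''=\E[12\tau-6\Tr C^4-\|\kappa_4\|^2]$. \hfill$\square$

\subsection{Proof of Lemma~\ref{Lem:Cum34}}

By scaling, assume $P=1$, and let $X$ have the given distribution. For a vector-valued function, $\Var$ denotes the sum of the variances of the coordinates. Following the argument of~\cite{CFM}, we first show that every polynomial $f$ satisfies
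\begin{equation}\label{Eq:CFM}
\Var f\le\tfrac12\Var(\nabla f)+\|\E\nabla f\|^2.
\end{equation}
The vector $(X+\sqrt\epsilon Z)/\sqrt{1+\epsilon}$ is again $1$-strongly log-concave, and its moments converge to those of $X$ as $\epsilon\to0$. So we may assume that the density is $e^{-V}$, with $V$ smooth and $\nabla^2V\succeq I$. Let $\Delta_V=\Delta-\langle\nabla V,\nabla\rangle$. For $g\in C_c^\infty$, Bochner's formula and the Poincar\'e inequality for each $\partial_ig$ give
$$\E(\Delta_Vg)^2\ge\E\|\nabla^2g\|^2+\E\|\nabla g\|^2\ge2\Var(\nabla g)+\|\E\nabla g\|^2.$$
The functions $\Delta_Vg$ are dense among the mean-zero functions in $L^2$~\cite{CFM}. Hence
$$\Var f=\sup_g\big\{2\E\langle\nabla f,\nabla g\rangle-\E(\Delta_Vg)^2\big\}.$$
Separating each gradient into its mean and its centered part, and completing the two squares, proves~\eqref{Eq:CFM}.

Now work in an eigenbasis of $C$. Let $d\in\{3,4\}$ and let $u$ be a symmetric tensor of order $d-1$. For a list $J$ of $d-1$ indices, let $\bar c_J$ be the average of the corresponding eigenvalues. By~\eqref{Eq:Appell}, $\E\nabla H_u=0$ and
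$$Q:=\tfrac12\E\|\nabla H_u\|^2\le\Gamma_d\sum_J\bar c_Ju_J^2,\qquad\Gamma_3=2,\quad\Gamma_4=9.$$
Indeed, for $d=3$ this is an equality. For $d=4$ we have $Q=\frac92\sum_i\Var H_{u_i}$, and we apply~\eqref{Eq:CFM} and the case $d=3$ to each term.

Fix $i$ and let $\gamma=\Cov(H_u,X_i)=\sum_J\kappa_{iJ}u_J$. Cauchy-Schwarz and~\eqref{Eq:CFM} for $f=H_u+zx_i$ give
$$(\gamma+zc_i)^2\le c_i\Var f\le c_i(Q+z^2)\qquad\text{for all }z\in\R.$$
The discriminant condition for this quadratic in $z$ is $\gamma^2\le c_i(1-c_i)Q$. Choosing $u_J=\kappa_{iJ}/\bar c_J$, we obtain $\sum_J\kappa_{iJ}^2/\bar c_J\le\Gamma_dc_i(1-c_i)$. Therefore
$$\sum_{i,J}\kappa_{iJ}^2\,\frac{c_i}{\bar c_J}\le\Gamma_d\Tr\big(C^2(I-C)\big).$$
Since $\kappa_d$ is symmetric, we may replace $c_i/\bar c_J$ by its average over the $d$ choices of the distinguished position. If the $d$ eigenvalues involved have sum $R$, this is the average of the convex function $c\mapsto(d-1)c/(R-c)$ over them. By Jensen's inequality it is at least $1$. \hfill$\square$

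\subsection{Proof of Lemma~\ref{Lem:All}}

We first bound a single graph.

\begin{lemma}\label{Lem:Contr}
Let $G$ be admissible with $j+1$ edges, and consider cumulants as in Lemma~\ref{Lem:Cum}. In the contraction $\kappa_G$, insert an orthogonal projection on each edge, and let $\Pi$ be any one of these projections. The result has absolute value at most $W(G)P^j\Tr(\Pi C)$.
\end{lemma}

\begin{proof}
Let $uv$ be the edge that carries $\Pi$. By the $st$-numbering theorem for $2$-connected graphs~\cite{LEC}, the vertices can be ordered so that $u$ is first, $v$ is last, and every other vertex has both an earlier and a later neighbor. (This is trivial if there are only two vertices.) Since $\Pi=\Pi^2$, we may absorb one copy of $\Pi$ into each of the tensors at $u$ and $v$. By Lemma~\ref{Lem:Cum}(i), such a tensor of order $d$ then has norm at most $(d-1)!\,P^{(d-1)/2}\Tr(\Pi C)^{1/2}$.

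Evaluate the contraction in this order. Start with the tensor at $u$, viewed as a vector. At each intermediate vertex, apply its cumulant as a linear map from its earlier edges to its later edges, tensored with the identity on the other open edges. Finally take the inner product with the tensor at $v$. By Lemma~\ref{Lem:Cum}(ii), an intermediate vertex of degree $d$ multiplies the norm by at most $(d-1)!\,P^{d/2}$. The other projections do not increase the norm. The total power of $P$ is half the sum of the degrees minus one, which is $j$.
\end{proof}

Part (a) of Lemma~\ref{Lem:All} follows from Lemmas~\ref{Lem:Graph} and~\ref{Lem:Contr}, with all projections equal to $I$.

For part (b), we start with a qualitative observation. A log-concave $X_0$ has a finite exponential moment, so $C(s,\theta)\to\Sigma$ as $(s,\theta)\to(0,0)$. For fixed $\eta>0$ and $q>0$, Markov's inequality gives $\Pr(\|\theta_s\|>\eta)=O(s^q)$. Since also $C\preceq I/s$, we have as $s\to0$
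\begin{equation}\label{Eq:Qual}
m(s)\to\Tr\Sigma,\qquad m'(s)\to-\Tr\Sigma^2,\qquad\E\sum_i(c_i-2\|\Sigma\|_\op)_+^3=O(s^q)\ \text{ for every }q.
\end{equation}
The implied constants depend on $\rho_0$. The next lemma removes this dependence. It is a variant of Guan's estimate~\cite{Guan}, and uses the same idea of moving the threshold in a spectral test function.

\begin{lemma}\label{Lem:Tail}
Assume $\|\Sigma\|_\op=1$, and let $\Pi$ project onto the eigenvectors of $C$ with eigenvalue greater than $4$. Let $L=7776K^2$. For all $q\ge L$ and $s>0$,
$$\E\Tr(\Pi C)\le4s^{-2}(32Lq^2s)^q\Tr\Sigma.$$
\end{lemma}

\begin{proof}
For $a\in[2,3]$, let $f(c)=(c-a)_+^3$ and $u_a(s)=\E\Tr f(C)$. In an eigenbasis of $C$,
$$u_a'=\E\Big[-\sum_ic_i^2f'(c_i)+\frac12\sum_{i,j,l}\frac{f'(c_i)-f'(c_j)}{c_i-c_j}\,\kappa_{ijl}^2\Big],$$
where the quotient means $f''(c_i)$ if $c_i=c_j$. For polynomial $f$ this follows from~\eqref{Eq:Rules} and~\eqref{Eq:Gen}. It extends to our $f$ by $C^2$ approximation on compact intervals, because $C$ and $\kappa_3$ are bounded locally uniformly in $s$.

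Apply the KLS theorem and Lemma~\ref{Lem:Cum}(i) to the image of the posterior under $C^{-1/2}$. This shows that $\sum_{j,l}\kappa_{ijl}^2/(c_ic_jc_l)\le4K^2$ for each $i$. Let $\phi(c)=c^3f''(c)$. As $f''$ is nonnegative and nondecreasing,
$$\frac{f'(c_i)-f'(c_j)}{c_i-c_j}\,c_ic_jc_l\le\phi(c_i)+\phi(c_j)+\phi(c_l).$$
Hence $u_a'\le36K^2\,\E\sum_ic_i^3(c_i-a)_+$. For $0<c\le1/s$ and $0<\delta\le a-2$,
$$c^3(c-a)_+\le\frac4s(c-a)_+^3+\frac{216}{\delta^2}(c-a+\delta)_+^3.$$
The first term suffices when $c\ge2a$, and the second when $c<2a\le6$. So $v_a(s)=s^2u_a(s)/\Tr\Sigma$ satisfies
\begin{equation}\label{Eq:ODE}
v_a'\le\frac Lsv_a+\frac L{\delta^2}v_{a-\delta}.
\end{equation}
Also $v_a\le1$, because $s^2\Tr C^3\le\Tr C$.

Write $z=s/(a-2)^2$, and let $B$ be the supremum of $z^{-q}v_a(s)$ over $s>0$ and $a\in(2,3]$. By~\eqref{Eq:Qual} and $v_a\le v_2\le1$, the number $B$ is finite, and $s^{-L}v_a(s)\to0$ as $s\to0$. Take $\delta=(a-2)/q$. Since $(1-1/q)^{-2q}\le16$, we have $v_{a-\delta}(s)\le16Bz^q$. Multiply~\eqref{Eq:ODE} by $s^{-L}$ and integrate from $0$. As $q\ge L$, this gives
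$$z^{-q}v_a(s)\le16Lq^2Bz.$$
If $z\le1/(32Lq^2)$, the right side is at most $B/2$. Otherwise the left side is at most $(32Lq^2)^q$, because $v_a\le1$. Hence $B\le(32Lq^2)^q$. The lemma follows by taking $a=3$ and using $c\le4(c-3)^3$ for $c\ge4$.
\end{proof}

We can now prove part (b). By scaling, assume $\|\Sigma\|_\op=1$. Let $\Pi$ be as in Lemma~\ref{Lem:Tail} and $\bar\Pi=I-\Pi$. On the edges of $G\in\mathcal G_j$, insert the identity
$$I^{\otimes(j+1)}=\bar\Pi^{\otimes(j+1)}+\sum_{i=0}^j\bar\Pi^{\otimes i}\otimes\Pi\otimes I^{\otimes(j-i)}.$$
The first term gives $\kappa_G$ for the marginal of the posterior on the range of $\bar\Pi$. This marginal is log-concave with covariance at most $4I$, so its Poincar\'e constant is at most $4K$. For the other terms we use the Poincar\'e constant $1/s$ of the full posterior. Lemmas~\ref{Lem:Graph} and~\ref{Lem:Contr} give
$$|m^{(j)}(s)|\le\frac{(2j)!}{2^j}\Big((4K)^jm(s)+(j+1)s^{-j}\,\E\Tr(\Pi C)\Big).$$
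Let $\varepsilon_0=(64L^3)^{-2}$, $s\le\varepsilon_0/j^4$ and $q=Lj$. Then $32Lq^2\sqrt s\le\frac12$ and $q/2\ge j+2$. By Lemma~\ref{Lem:Tail}, the second term in the parentheses is at most $4(j+1)2^{-q}\Tr\Sigma\le\Tr\Sigma$. Therefore
$$|m^{(j)}(s)|\le\frac{(2j)!}{2^j}(5K)^j\Tr\Sigma.$$
The case $j=1$ and~\eqref{Eq:Qual} show that $m(s)\ge(1-5Ks)\Tr\Sigma\ge\frac12\Tr\Sigma$ for $s\le\varepsilon_0$. This proves~\eqref{Eq:Star} with $P=10K$. \hfill$\square$

\subsection{Proof of Lemma~\ref{Lem:Suff}}

The hypothesis for $k$ implies the hypothesis for every smaller order, so it is enough to treat the $k$-th derivative. Let
$$w=e^{-2\alpha t},\qquad v=\frac w{1-w}=\frac s\alpha,\qquad\Phi(w)=2\I(t),\qquad D=w\frac d{dw}=-\frac1{2\alpha}\frac d{dt}.$$
We must show that $D^k\Phi>0$. With $S(k,l)$ the Stirling numbers of the second kind,
\begin{equation}\label{Eq:Stirling}
D^k\Phi=\sum_{l=1}^kS(k,l)\,w^l\Phi^{(l)}(w).
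\end{equation}
Increasing $w$ by $(1-w)y$ increases $s$ by $(s+\alpha)y/(1-y)$. Comparing Taylor coefficients in $y$ in~\eqref{Eq:IMMSE} therefore gives
\begin{equation}\label{Eq:Phi}
\Phi^{(l)}(w)=\frac{l!}{(1-w)^l}\sum_{j=0}^{l-1}\binom{l-1}j\frac{(s+\alpha)^{j+1}}{(j+1)!}\,m^{(j)}(s).
\end{equation}

The classical polynomials $\omega_k(v)=\sum_ll!\,S(k,l)v^l$ satisfy $\omega_1=v$ and $\omega_{k+1}=v\,((1+v)\omega_k)'$. By Rolle's theorem and induction, $\omega_k$ has $k$ simple zeros in $(-1,0]$. Thus
$$\omega_k(v)=v\prod_{i=1}^{k-1}(1+\gamma_iv),\qquad\gamma_i>1,\qquad\sum_i\gamma_i=2S(k,2)=2^k-2.$$
The sum $\sum_l\binom{l-1}jl!\,S(k,l)v^l$ is the coefficient of $z^j$ in $v\prod_i(1+\gamma_iv(1+z))$. Substituting~\eqref{Eq:Phi} into~\eqref{Eq:Stirling}, we get
\begin{equation}\label{Eq:Sym}
D^k\Phi=(s+\alpha)\,\omega_k(v)\sum_{j=0}^{k-1}\frac{\sigma_j}{(j+1)!}\,m^{(j)}(s),
\end{equation}
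where $\sigma_j$ is the $j$-th elementary symmetric polynomial in the numbers
$$x_i=(s+\alpha)\frac{\gamma_iv}{1+\gamma_iv}=\gamma_is\,\frac{1+v}{1+\gamma_iv}.$$
Let $x=\sum_ix_i$, so that $0\le\sigma_j\le x^j/j!$. We bound $x$ in two ways.

First, $x_i\le\gamma_is$, so $x\le2^ks$. Second, $D^ks=(s+\alpha)\omega_k(v)=\alpha\sum_{i\ge1}i^kw^i$. Taking logarithmic derivatives, with $Dv=v(1+v)$, gives
$$M:=\frac{\sum_ii^{k+1}w^i}{\sum_ii^kw^i}=1+2v+\frac x\alpha.$$
Let $Y$ be a random positive integer with $\Pr(Y=i)\propto i^{k+1}w^i$. Then $\E[1/Y]=1/M$ and $\E(1-1/Y)^{k+1}=w$. Jensen's inequality yields $1-1/M\le w^{1/(k+1)}$, and so $x\le\alpha(M-1)\le s(\frac t{k+1})$.

The hypothesis now gives $xP\le\frac12$. By~\eqref{Eq:Star}, the terms with $j\ge1$ in the sum in~\eqref{Eq:Sym} have total absolute value at most
$$m(s)\sum_{j=1}^{k-1}\frac{(2j)!}{j!\,(j+1)!}\,4^{-j}<m(s).$$
The last step holds because the generating function of the Catalan numbers equals $2$ at $\frac14$. The term with $j=0$ is $m(s)$, so $D^k\Phi>0$. \hfill$\square$

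\subsection{Proof of Theorem~\ref{Thm:Low}}

The first two orders follow from~\eqref{Eq:I12} and~\eqref{Eq:Conv}. For any $P\ge1/(s+\lambda)$, the posterior is $\frac1P$-strongly log-concave. Lemmas~\ref{Lem:Der} and~\ref{Lem:Cum34} then give
\begin{equation}\label{Eq:Low}
m''\ge\E\sum_ic_i\,(4c_i^2-2Pc_i),\qquad m'''\ge-\E\sum_ic_i\,\big(6c_i^3+9Pc_i(P-c_i)\big).
\end{equation}

(a) If $t\ge t(\lambda)$, then $1+\frac\alpha s=e^{2\alpha t}\ge\frac\alpha\lambda-1$. This is equivalent to $s+\lambda\ge p/h$, so we may take $P=h/p$. By~\eqref{Eq:I3} and~\eqref{Eq:Low},
$$-\frac{\I'''}{4p}\ge\E\sum_ic_i\,\big(2p+4(h-pc_i)^2\big)>0.$$

(b) Now $s+\lambda\ge h$, so we may take $P=1/h$. Put $r=p/h^2\in(0,1)$ and $z_i=hc_i\in(0,1]$. By Cauchy-Schwarz, $(m')^2\le m\,\E\Tr C^3$. Differentiating $\log(-\I')=\log(pm)$ twice gives
\begin{align*}
\frac m{4p}\,\frac{d^2}{dt^2}\log(-\I')&=2m+2hm'+p\Big(m''-\frac{(m')^2}m\Big)\\
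&\ge\E\sum_ic_i\,\big(2(1-r)(1-z_i)+r(2-4z_i+3z_i^2)\big)>0.
\end{align*}
So $-\I'$ is log-convex. By~\eqref{Eq:IMMSE}, $\I(t)=\int_0^\infty(-\I')(t+u)\,du$, which is log-convex by H\"older's inequality.

Finally, \eqref{Eq:I4} and~\eqref{Eq:Low} give $\I^{(4)}\ge8ph^3\,\E\sum_ic_i\,Q(r,rz_i)$, where
$$Q(r,y)=8+16r-(28+32r+9r^2)y+(48+9r)y^2-6y^3.$$
We need $Q>0$ for $0\le y\le r\le1$. Since $Q$ is concave in $r$, it is enough to check $r=y$ and $r=1$. Using $y^3\le y^2$,
$$Q(y,y)\ge8-12y+10y^2,\qquad Q(1,y)\ge24-69y+51y^2.$$
Both quadratics have negative discriminant, so they are positive. \hfill$\square$

\subsection{Proofs of Theorems~\ref{Thm:SLC} and~\ref{Thm:LC}}

For Theorem~\ref{Thm:SLC}, use Lemma~\ref{Lem:All}(a). With $P=1/\lambda$, the inequality required in Lemma~\ref{Lem:Suff} is equivalent to $t\ge t_k(\lambda)$. The last claim follows from $\log(1+y)\le y$.

For Theorem~\ref{Thm:LC}, the assumption on $t$ says that $s\|\Sigma\|_\op\le2^{-k}/A$. Take $A=\max\{20K,\ \varepsilon_0^{-1}\sup_{l\ge1}l^42^{-l}\}$. Then Lemma~\ref{Lem:All}(b) applies to all $j<k$, and $2^ks\le1/(2P)$ for $P=10K\|\Sigma\|_\op$. Lemma~\ref{Lem:Suff} completes the proof. \hfill$\square$

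\subsection{Proof of Theorem~\ref{Thm:Wide}}

We keep the notation from the proof of Lemma~\ref{Lem:Suff}. Suppose that $w\le\frac12$ and that~\eqref{Eq:Star} holds for $j<k$. Then $s+\alpha\le2\alpha$. Also $\frac{(2j)!}{2^j(j+1)!}\le2^jj!\le2^jl^{l-1}$ for $j<l$. With $R=2+8\alpha P$, formula~\eqref{Eq:Phi} gives $|\Phi^{(l)}|\le l!\,(Rl)^{l-1}\Phi'$ for $l\le k$. Since $l!\,S(k,l)\le l^k$,
\begin{equation}\label{Eq:Term}
S(k,l)\,w^l\,|\Phi^{(l)}(w)|\le l^k(Rkw)^{l-1}\,w\Phi'(w),\qquad1\le l\le k.
\end{equation}

Let $N=4/(b-2)$ and consider $0<w\le N2^{-k}$. For large $k$, Lemma~\ref{Lem:All} gives~\eqref{Eq:Star} for all $j<k$ on this range, with $P$ independent of $k$. For $l\ge3$ we have $l\le3^{(l-1)/2}$, so
$$\sum_{l=3}^kl^k(Rkw)^{l-1}\le\sum_{l\ge3}\big(RNk\,(\sqrt3/2)^k\big)^{l-1}\longrightarrow0.$$
Only the terms $l=1,2$ of~\eqref{Eq:Stirling} remain. By~\eqref{Eq:Phi}, uniformly on this range of $w$,
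\begin{equation}\label{Eq:Two}
\frac{D^k\Phi}{w\Phi'}=1-(2^{k-1}-1)\frac w{1-w}\Big((s+\alpha)\frac{|m'|}m-2\Big)+o(1).
\end{equation}
By~\eqref{Eq:Qual}, the right side is $1-2^{k-1}w(b-2)+o(1)$. Fix $\delta\in(0,1)$. For large $k$, this is positive whenever $2^{k-1}w(b-2)\le1-\delta$, and negative when $2^{k-1}w(b-2)=1+\delta$. This proves the first claim.

For the second claim, let $b=\alpha/\lambda>2$. Every $\lambda$-strongly log-concave $X_0$ satisfies~\eqref{Eq:Star} with $P=1/\lambda$, so the error term in~\eqref{Eq:Two} is uniform over this class. Moreover $(s+\alpha)|m'|/m\le\frac{s+\alpha}{s+\lambda}\le b$. This gives the upper bound on the supremum. The lower bound is the first claim for $X_0\sim\N(0,\frac1\lambda)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{Thm:Narrow}}

The density is proportional to $e^{-x^2/(4\mu^2)}\cosh(\frac x{2\mu})$, so $-(\log\rho_0)''\ge\frac1{4\mu^2}\ge\lambda$. By Lemma~\ref{Lem:All}(a) and~\eqref{Eq:Phi}, each derivative of $\Phi$ is bounded on $(0,\frac12]$. So $\Phi$ is smooth up to $w=0$, with Taylor coefficients $a_0=0,a_1,a_2,\dots$. We find a negative coefficient, and then choose a time at which it dominates the $k$-th derivative.

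\subsubsection{A negative coefficient}
A uniform sign observed at SNR $u$ has output density $e^{-u/2}\cosh(\sqrt u\,y)$ with respect to $\N(0,1)$, and posterior variance $\sech^2(\sqrt u\,y)$. Its mmse is therefore
$$e^{-u/2}\,\E\sech(\sqrt uZ)=\E\,e^{-u(1+V^2)/2},$$
where $V$ has density $\frac12\sech(\pi y/2)$, whose characteristic function is $\sech$.

Let $\epsilon=2\mu^2\alpha\in(0,\frac12]$ and $\beta=1-\epsilon$. By the chain rule, $\I$ is the information about the mixture label plus the Gaussian term $\frac12\log\frac{1-\beta w}{1-w}$. The label is observed at SNR $u=\frac{\mu^2s}{1+2\mu^2s}=\frac{\epsilon w}{2(1-\beta w)}$. With $\xi=\frac{\epsilon(1+V^2)}{4\beta}$, the I-MMSE identity gives
$$\Phi'(w)=\frac1{1-w}-\frac\beta{1-\beta w}+\frac\epsilon{2(1-\beta w)^2}\,\E\exp\Big(-\frac{\xi\beta w}{1-\beta w}\Big).$$
The Laguerre polynomials satisfy $\sum_jL_j^{(1)}(x)z^j=(1-z)^{-2}e^{-xz/(1-z)}$. As $\xi$ has all moments, we may differentiate under the expectation at $w=0^+$ to get
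\begin{equation}\label{Eq:Coef}
(j+1)\,a_{j+1}=1-\beta^{j+1}+\frac\epsilon2\,\beta^j\,\E L_j^{(1)}(\xi).
\end{equation}

Let $j$ be the least odd integer with $j\ge1100/\epsilon$. The polynomial $L_j^{(1)}$ has leading coefficient $-1/j!$, and all its zeros lie in $(0,4j+4)\subset(0,8j)$~\cite[$\S$6.31]{Sze}. It is thus at most $(8j)^j/j!\le22^j$ on $[0,\infty)$, and at most $-100^j$ on $[108j,\infty)$. Since $\Pr(|V|\ge y)\ge\frac2\pi e^{-\pi y/2}$ and $108\pi^2<1100$,
$$\Pr(\xi\ge108j)\ge\frac2\pi\,e^{-\pi\sqrt{108j/\epsilon}}\ge\frac2\pi\,e^{-j}.$$
Hence $\E L_j^{(1)}(\xi)\le22^j-\frac2\pi36^j\le-30^j$, using $j\ge2200$. Because $\beta\ge\frac12$ and $\epsilon\ge1/j$, the right side of~\eqref{Eq:Coef} is at most $1-15^j/(2j)<0$. So $a_J<0$ for $J=j+1\le1102/\epsilon\le4408\lambda/\alpha$.

\subsubsection{Isolating the coefficient}
Take $w=e^{-k/J}$ and let $k\to\infty$. For every $l\ge1$,
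$$\frac{l^kw^l}{J^kw^J}=e^{k\psi(l/J)},\qquad\psi(y)=\log y-y+1,$$
and $\psi(y)<0$ for $y\ne1$. Write $\Phi=\sum_{l\le J}a_lw^l+\Phi_*$. Applying $D^k$ to the polynomial part gives $J^kw^J(a_J+o(1))$.

Expand $D^k\Phi_*$ as in~\eqref{Eq:Stirling}. For $l\le J$ we have $w^l\Phi_*^{(l)}=O(w^{J+1})$ and $S(k,l)\le J^k$, so these terms are $o(J^kw^J)$. For $l>J$ we have $\Phi_*^{(l)}=\Phi^{(l)}$, and $\psi(l/J)\le-\delta l$ for some $\delta>0$ depending only on $J$. By~\eqref{Eq:Term} and the boundedness of $\Phi'$, these terms sum to at most a constant times
$$J^kw^J\sum_{l>J}(Rke^{-\delta k})^l=o(J^kw^J).$$
So $D^k\Phi(w)<0$ for all large $k$. That is, $(-1)^k\I^{(k)}(t)<0$ at the time $t=\frac k{2\alpha J}\ge\frac k{8816\lambda}$, which proves the theorem. \hfill$\square$

\end{document}
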